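\documentclass{article}
\usepackage{amsmath,amssymb,tabularx,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\calR{\mathcal{R}}
\def\ptime{\mathsf{P}}
\def\nc{\mathsf{NC}}

\title{Every Stable and Pareto-Optimal Tournament Solution Is P-Hard, and So Is Finding Any Bipartisan Winner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schulze method admits efficient parallel computation. We show that this is impossible for a whole class of axiomatically attractive rules, unless $\nc=\ptime$. For \emph{every} stable and Pareto-optimal tournament solution, deciding whether a given candidate wins is $\ptime$-hard, already with seven voters. For the bipartisan set, even producing one arbitrary winner is $\ptime$-hard, with seventeen voters. Hence maximal lotteries cannot be sampled efficiently in parallel, even to within total variation distance $1/3$, unless all of $\ptime$ has efficient randomised parallel algorithms.

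When the number of voters is unrestricted, both results have unconditional counterparts: on $m$ candidates, a Pregel program with polylogarithmic vertex states and combined messages needs $\widetilde\Omega(m^{1/3})$ supersteps. We also show that unweighted tournaments exactly simulate all symmetric zero-sum games with odd off-diagonal payoffs, using a number of candidates per strategy that is linear in the bit length.
\end{abstract}

\section{Introduction}

Elections with very many candidates call for voting rules that can be evaluated in parallel. Csar, Lackner and Pichler~\cite{CLP} showed that the Schulze method is such a rule. Its winner determination problem is $\mathsf{NL}$-complete, and it runs well in the vertex-centric Pregel framework. Ranked pairs, by contrast, is $\ptime$-complete. They remark that the uncovered set, the minimal covering set and the bipartisan set have comparable or stronger axiomatic credentials, and they propose studying the parallelizability of further rules.

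Instead of treating rules one by one, we ask which \emph{axioms} are compatible with parallel computation. We consider \emph{stability}, which says, roughly, that adding or removing losers does not affect the winners. It was proposed as a consistency requirement that avoids Arrow-type impossibilities~\cite{BH}. Among the rules based on the majority relation, called tournament solutions, the top cycle is stable and the uncovered set is Pareto-optimal. Both can be computed by constant-depth circuits. The minimal covering set and the bipartisan set have both properties, but their standard algorithms use linear programming.

One might hope for a new tournament solution that has both properties and is easy to parallelize. Failing that, one might hope to compute just one winner, which is all that most applications need. This can be much easier than testing a given candidate: a Banks winner can be found greedily, although membership in the Banks set is $\mathsf{NP}$-complete~\cite{BBH}. We refute the first hope, and we refute the second for the bipartisan set, unless $\nc=\ptime$.

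\smallskip\noindent
{\bf Structure and main results.}
Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:concl} lists open questions. The results are as follows.
\begin{itemize}
\item In Section~\ref{sec:complexity}, we prove that winner determination is $\ptime$-hard, with seven voters, for every Pareto-optimal tournament solution in which deleting losers never makes a winner lose. This condition is weaker than stability. A variant covers rules that use the majority margins.
\item In Section~\ref{sec:single}, we prove that finding any member of the bipartisan set is $\ptime$-hard, with seventeen voters. This applies to every rule that selects from the support of the maximal lottery. We then show that odd majority margins, even when written in binary, can be simulated exactly by unweighted edges.
\item In Section~\ref{sec:pregel}, we derive unconditional streaming and Pregel lower bounds for both tasks, for an unrestricted number of voters.
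\end{itemize}

\noindent
{\bf Related work.}
$\ptime$-hardness is known for STV~\cite{CLPS}, ranked pairs~\cite{CLP} and several committee rules~\cite{FHH}. Closest to our work, Brandt and Fischer~\cite{BF} gave a polynomial-time algorithm for the minimal covering set. They also showed that the analogue of the bipartisan set is $\ptime$-complete when majority ties are allowed; the tie-free case is recorded as open in~\cite{BBH}. Brandt, Fischer and Harrenstein~\cite{BFH} obtained hardness results for classes of rules that select from a given choice set. Our class is specified by axioms, and its members need not contain the bipartisan set by assumption. The structure of stable tournament solutions is studied in~\cite{BBSS}.

We use several known tools. The link between Pareto-optimality and covering is due to Brandt, Geist and Harrenstein~\cite{BGH}. We bound the number of voters by decomposing a tournament into two-voter pieces, as Bachmeier et al.~\cite{Bach} do. Our unconditional bounds rest on the hidden pointer chasing problem of Assadi, Chen and Khanna~\cite{ACK} and its sharper analysis in~\cite{AGLMM}.

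\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. Reductions proving $\ptime$-hardness run in logarithmic space. The symbols $\widetilde O$ and $\widetilde\Omega$ suppress polylogarithmic factors.

\subsection{Voting}

A \emph{profile} $P$ consists of an odd number of linear orders, or ballots, on a finite set $A$ of candidates. The \emph{margin} of $a$ over $b$ is the number of ballots ranking $a$ above $b$ minus the number ranking $b$ above $a$. If it is positive, $a$ \emph{beats} $b$, written $a\to b$. This relation is a tournament. A \emph{unit profile} is one in which all margins between distinct candidates are $\pm1$. Candidate $a$ \emph{covers} $b$ if $a$ beats $b$ and every candidate that $b$ beats.

A \emph{voting rule} $\calR$ assigns to each profile a nonempty set of winners. It is a \emph{tournament solution} if this set depends only on the tournament. We consider the following properties.
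\begin{itemize}
\item $\calR$ is \emph{Pareto-optimal} if $b$ never wins when some $a$ is above $b$ on all ballots.
\item $\calR$ is \emph{monotonic} if a winner still wins after moving up on one ballot.
\item $\calR$ is \emph{weakly stable} if $\calR(P)\subseteq C\subseteq A$ implies $\calR(P)\subseteq\calR(P|_C)$.
\end{itemize}
The last condition is called $\widehat\alpha_\supseteq$ in~\cite{BBSS}. A \emph{stable} rule satisfies it with equality. In addition, if a stable rule chooses the same winners from two sets of candidates, then it chooses them from their union.

For a tournament, let $M(a,b)$ be $1$ if $a\to b$, $-1$ if $b\to a$, and $0$ if $a=b$. The \emph{payoff} of $a$ against a probability distribution $p$ is $M(a,p)=\sum_b M(a,b)p(b)$. Every tournament has exactly one distribution $p$ with $M(a,p)\le0$ for all $a$~\cite{LLL,FR}. It is called the \emph{maximal lottery}, and its support is the \emph{bipartisan set}. On unit profiles, $p$ is also the maximal lottery in the usual margin-based sense~\cite{BBS}.

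Suppose we \emph{substitute} a tournament with matrix $M'$ and maximal lottery $p'$ for a candidate $a$, so that the new candidates inherit the edges of $a$. Splitting $p(a)$ according to $p'$ gives the new maximal lottery. Indeed, a new candidate $c$ has payoff $M(a,p)+p(a)M'(c,p')\le0$, and the other payoffs are unchanged.

\begin{example}{\em
Take the cycle $a\to b\to c\to a$. Add a candidate $d$ that beats exactly $b$ and $e$, and a candidate $e$ that beats exactly $a$. The tournament is strongly connected, so its top cycle contains all five candidates. Only $e$ is covered, so the uncovered set is $\{a,b,c,d\}$. After the loser $e$ is deleted, $a$ covers $d$. Thus the uncovered set is not weakly stable. The maximal lottery is uniform on $\{a,b,c\}$.\hfill$\diamond$
}\end{example}

A \emph{threshold pattern} is given by disjoint sets $U,W$ of candidates and a function $h\colon U\cup W\to\mathbb Z$. It consists of the pairs $(u,w)\in U\times W$ with $h(u)>h(w)$. In particular, $U\times W$ is a threshold pattern. A \emph{simple set} is a union of threshold patterns on pairwise disjoint sets of candidates.

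\begin{lemma}[cf.~\cite{Bach}]\label{lem:reverse}
Let $P$ be a unit profile, and let $F$ be a simple set with $w\to u$ for all $(u,w)\in F$. Adding two suitable ballots gives a unit profile in which exactly these edges are reversed.
\end{lemma}

\noindent\emph{Proof.}
For one pattern, the first ballot lists $U\cup W$ by decreasing $h$, with $W$ first in case of ties. The second lists $U$ and then $W$, each in the reverse of its order on the first ballot. The two ballots agree exactly on the pairs of the pattern.

For a simple set, regard each pattern and each unused candidate as a block, and concatenate the blocks in opposite orders. This raises the margins of the pairs in $F$ by $2$ and changes no others.\hfill$\square$

\smallskip
Starting from one ballot and reversing edges one at a time, we see that every tournament comes from a unit profile.

\subsection{Models of Large-Scale Computation}

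A \emph{streaming algorithm} reads the edges of the tournament in adversarial order, once per pass. It may be randomised and may err with probability $1/3$.

In Pregel~\cite{Pregel}, vertices exchange messages in synchronous supersteps. We call a Pregel program \emph{light} if it obeys three restrictions:
\begin{itemize}
\item the edges are read-only, and the message sent along an edge depends only on that edge and the states of its endpoints;
\item a commutative and associative combiner merges the messages sent to a vertex;
\item states, messages and combined messages have polylogarithmic length.
\end{itemize}
The forward-backward propagation in~\cite{CLP} has this form. On $m$ candidates, a superstep of a light program can be simulated in one pass with $\widetilde O(m)$ bits, by storing one state and one combined message per vertex.

\section{Computational Complexity}\label{sec:complexity}

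We study the following problem for a fixed rule $\calR$.

\begin{center}\small
\begin{tabularx}{0.9\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{$\calR$ Winner Determination}}\\
\midrule
{\bf Instance:} & a profile $P$ and a candidate $c$\\
{\bf Question:} & Does $c$ belong to $\calR(P)$?\\
\bottomrule
\end{tabularx}
\end{center}

\begin{theorem}\label{thm:cover}
Let $n\ge7$ be odd. Let $\calR$ be a weakly stable voting rule that never elects a covered candidate in a unit profile with $n$ voters. Then \textsc{$\calR$ Winner Determination} is $\ptime$-hard on unit profiles with $n$ voters.
\end{theorem}

\begin{theorem}\label{thm:axioms}
Let $\calR$ be a weakly stable rule, defined for all odd numbers of voters. Suppose that
\begin{enumerate}
\item[(a)] $\calR$ is a Pareto-optimal tournament solution; or
\item[(b)] $\calR$ depends only on the margins, is monotonic, and never elects $y$ when some $x$ beats $y$ and is adjacent to $y$ on every ballot.
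\end{enumerate}
Then \textsc{$\calR$ Winner Determination} is $\ptime$-hard for every fixed odd number $n\ge7$ of voters.
\end{theorem}

The last condition in (b) asks the rule to discard the worse of two clones. Every Condorcet-consistent and composition-consistent rule does so. Case (a) includes the minimal covering set and the bipartisan set~\cite{BBH}.

None of the three hypotheses in case (a) can be dropped unless $\nc=\ptime$. The top cycle lacks only Pareto-optimality, and the uncovered set lacks only weak stability. The rule that returns all Pareto-optimal candidates fails only to be a tournament solution. All three rules are in $\nc$.

\medskip\noindent
Our {\bf source problem} is a restricted form of the lexicographically first maximal independent set problem~\cite{GHR}. A \emph{gate graph} is a digraph $G=([k],E)$ in which every edge $(i,j)$ has $i<j$. Recursively, a vertex is \emph{active} if none of its in-neighbours is active. Call $G$ \emph{tidy} if it is 2-colourable and every edge has a tail of out-degree one or a head of in-degree one. Tidy graphs are given together with a proper 2-colouring.

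\begin{lemma}\label{lem:tidy}
Deciding whether the last vertex of a tidy gate graph is active is $\ptime$-hard.
\end{lemma}

\noindent\emph{Proof.}
We reduce from evaluating the last gate of a topologically ordered monotone circuit~\cite{GHR}. A vertex of a gate graph computes the NOR of its in-neighbours. Represent a true input by a source, and a false input by the negation of a new source. Represent $a\vee b$ by $\neg\mathrm{NOR}(a,b)$, and $a\wedge b$ by $\mathrm{NOR}(\neg a,\neg b)$. Every edge joins an original vertex to an auxiliary one, which gives a 2-colouring.

Now subdivide each edge twice. This inserts double negations and preserves 2-colourability, and the resulting graph is tidy. Number the vertices created for each gate in topological order, immediately before that gate.\hfill$\square$

\smallskip
If each vertex of a tidy graph is split into a tail copy and a head copy, then every edge has an endpoint of degree one. The edges therefore form disjoint stars. Among the edges whose tails have a given colour, no vertex is both a tail and a head. These edges form vertex-disjoint stars in $G$ itself.

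\medskip\noindent
The {\bf tournament $T(G)$} of a gate graph $G=([k],E)$ has \emph{levels} $L_i=\{w_i,b_i\}$ for $i\in[k]$, and $L_{k+1}=\{z\}$. For $i\in[k]$, its edges are as follows:
\begin{itemize}
\item $b_i$ beats $w_i$;
\item $w_i$ beats every candidate of every later level;
\item for $j>i$, $b_i$ beats the candidates of $L_j$ if $(i,j)\in E$, and loses to them otherwise.
\end{itemize}
If $E=\emptyset$, this is a sequence of nested 3-cycles. It is induced by the unit profile
\[
w_1\cdots w_k\,z\,b_k\cdots b_1,\qquad
z\,b_kw_k\cdots b_1w_1,\qquad
b_1w_1\cdots b_kw_k\,z .
\]
For general $E$, we must reverse the edges between $b_i$ and $L_j$ for all $(i,j)\in E$. If $G$ is tidy, these form two simple sets, one for each colour of $i$. By Lemma~\ref{lem:reverse}, seven voters suffice. Adding pairs of opposite ballots gives any larger odd number. The profile can be written down in logarithmic space.

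\medskip\noindent
We now show that the axioms {\bf determine the winners} in $T(G)$. Call a nonempty set $B$ of candidates \emph{closed} if
\begin{equation}\label{eq:closed}
\text{for all $c\in B$ and $x\in A$ with $x\to c$, there is $u\in B$ with $c\to u\to x$.}
\end{equation}
Note that $x$ ranges over all candidates, including those outside $B$.

\begin{lemma}\label{lem:closed}
Every closed set $B$ of $T(G)$ consists of $z$ and the levels of the active vertices.
\end{lemma}

\noindent\emph{Proof.}
We prove the following for $i=1,\dots,k+1$:
\begin{enumerate}
\item[(i)] $B\cap(L_1\cup\dots\cup L_{i-1})$ is the union of the active levels before $i$;
\item[(ii)] $B$ avoids $L_j$ whenever $j$ has an active in-neighbour smaller than $i$;
\item[(iii)] $B_i=B\cap(L_i\cup\dots\cup L_{k+1})$ is nonempty.
\end{enumerate}
This is trivial for $i=1$, and the case $i=k+1$ proves the lemma. Assume it holds for some $i\le k$. If $i$ is inactive, then $B$ avoids $L_i$ by (ii), and all three statements carry over to $i+1$.

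Let $i$ be active, and put $D=B_i\cup L_i\cup\{z\}$. For each active $h<i$, every member of $D$ loses to $w_h$ and beats $b_h$. For members of $B_i$, this follows from (ii). By (i), no member of $B\setminus B_i$ distinguishes two members of $D$. Hence, whenever we apply \eqref{eq:closed} with $c\in B_i$ and $x\in D$, the witness $u$ lies in $B_i$.

First we show $B_{i+1}\neq\emptyset$. Otherwise $B_i\subseteq L_i$. If $w_i\in B_i$, then $(c,x)=(w_i,b_i)$ has no witness. If $B_i=\{b_i\}$, then $(c,x)=(b_i,z)$ has none. This proves (iii) for $i+1$.

Next, take any $c\in B_{i+1}$ and apply \eqref{eq:closed} with $x=w_i$. The only candidate of level at least $i$ that beats $w_i$ is $b_i$. Thus $b_i\in B$ and $c\to b_i$. So $B$ avoids the levels of the out-neighbours of $i$, which proves (ii) for $i+1$.

Finally, apply \eqref{eq:closed} with $c=b_i$ and some $x\in B_{i+1}$. The witness loses to $b_i$, so it is not in $B_{i+1}$. It must be $w_i$. Hence $L_i\subseteq B$, which proves (i) for $i+1$.\hfill$\square$

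\medskip\noindent
The {\bf proof of Theorem~\ref{thm:cover}} is now short. Given a tidy gate graph $G$, let $P$ be the $n$-voter unit profile inducing $T(G)$, and let $B=\calR(P)$. Take $c\in B$ and $x\to c$. By weak stability, $c$ still wins when $P$ is restricted to $B\cup\{x\}$. This restriction is a unit profile with $n$ voters, so $x$ does not cover $c$ in it. This is exactly condition \eqref{eq:closed}. By Lemma~\ref{lem:closed}, $w_k\in\calR(P)$ if and only if $k$ is active. Lemma~\ref{lem:tidy} completes the proof.\hfill$\square$

\medskip\noindent
For the {\bf proof of Theorem~\ref{thm:axioms}}, it suffices to show that $\calR$ elects no covered candidate in a unit profile. Let $x$ cover $y$ in the tournament $T$ of such a profile, and let $U=\{u: x\to u\to y\}$. The candidates $x$ and $y$ relate in the same way to all other candidates outside $U$.

In case (a), the claim is known~\cite{BGH}, and we include an argument. Take a unit profile for $T-y$ and insert $y$ directly below $x$ on every ballot. For each $u\in U$, add the ballots $x\,u\,y\,\sigma$ and $\bar\sigma\,u\,x\,y$. Here $\sigma$ lists the remaining candidates and $\bar\sigma$ is its reverse. The resulting profile induces $T$, and all its voters prefer $x$ to $y$. So $y$ loses.

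In case (b), suppose that $y$ wins. For each $u\in U$, add two opposite ballots, one of which has $u$ directly above $y$. This changes no margin. Then swap $u$ and $y$ on that ballot. By monotonicity, $y$ still wins. In the final unit profile, $x$ beats $y$, and the two have the same margins over everyone else.

These margins also arise from a unit profile for $T-y$: insert $y$ directly below $x$ on a bare majority of the ballots, and directly above $x$ on the rest. In that profile $y$ loses, a contradiction.\hfill$\square$

\section{Computation of a Single Bipartisan Winner}\label{sec:single}

In $T(G)$, the candidate $w_1$ always wins, and the candidates that reveal the output of the circuit may have exponentially small probability. The reduction therefore says nothing about finding some winner or about sampling. We now make the whole support depend on the output.

\begin{theorem}\label{thm:single}
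Finding a member of the bipartisan set is $\ptime$-hard, even for unit profiles with $17$ voters. More precisely, a tidy gate graph can be transformed in logarithmic space into such a profile, together with a partition $A=X\cup Y$, with the following property. The bipartisan set is contained in $X$ if the last vertex is active, and in $Y$ otherwise.
\end{theorem}

Consider a sampler whose output is within total variation distance $1/3$ of the maximal lottery. It lands on the correct side with probability at least $2/3$. If it ran in polylogarithmic time on polynomially many processors, every problem in $\ptime$ would have a bounded-error algorithm with such resources.

This too has an axiomatic reading. In the framework of Brandl, Brandt and Seedig~\cite{BBS}, maximal lotteries are the only probabilistic rule that is population-consistent and composition-consistent. Within that framework, these two axioms already force hardness.

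The reduction uses two copies of the circuit, one for each answer, and makes them almost tie. Each copy contains a very light group of candidates that tips the balance in its favour. The light group of the wrong copy is in turn defeated by the output levels of the right copy.

\medskip\noindent
We first compute the {\bf maximal lottery of $T(G)$}. If $i$ is the $s$-th active vertex, give each of $w_i$ and $b_i$ the weight $m_i=3^{-s}$. Give inactive levels weight $0$, and give $z$ the remaining weight $\mu$. For active $i$, the candidates after level $i$, including $z$, then have total weight $m_i$.

Consider $z$ or a candidate of an active level. It beats one member of each earlier active level and loses to the other, so those levels contribute $0$ to its payoff. For $w_i$ and $b_i$, the contribution of level $i$ cancels that of the later candidates. All these payoffs are therefore $0$.

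A candidate of an inactive level receives $-2m_i$ from the level of an active in-neighbour $i$. It receives at most $0$ from the levels before $i$, and at most $m_i$ from the candidates after level $i$. So its payoff is negative, and the weights form the maximal lottery.

\medskip\noindent
To define the {\bf two sides}, start with a gate graph whose last vertex is $g$. Add a vertex $g+1$ whose only in-neighbour is $g$, and put $k=g+3$. Obtain $G_X$ by adding vertices $k-1$ and $k$, each with the single in-neighbour $g+1$. Obtain $G_Y$ in the same way, but with in-neighbour $g$.

The two graphs agree on $[k-2]$, and they are tidy if the original graph is. The vertices $k-1$ and $k$ are active in exactly one of them. This graph is $G_X$ if $g$ is active, and $G_Y$ otherwise.

Let $\ell=3(k-2)$. For $S\in\{X,Y\}$, obtain the tournament on side $S$ from $T(G_S)$ by two substitutions.
\begin{itemize}
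\item Replace each $w_i$ by a 3-cycle $w_{i,1},w_{i,2},w_{i,3}$, and likewise each $b_i$. Level $i$ now consists of three \emph{pairs} $P_{3(i-1)+c}=\{w_{i,c},b_{i,c}\}$, for $c\in[3]$.
\item Replace $z$ by a copy $Z$ of the tournament $T(([\ell],\emptyset))$. Name the levels of $Z$, from last to first, $Q_0,Q_1,\dots,Q_\ell$. Thus $Q_0$ is a singleton and $Q_1,\dots,Q_\ell$ are pairs.
\end{itemize}
By the substitution rule, the maximal lottery $p$ of a side gives equal weight to the two members of every pair. Each pair in an active level $i$ has weight $2m_i/3$. Moreover, $p(Z)=\mu$ and
\begin{equation}\label{eq:geometric}
p(Q_r)=2\,p(Q_0\cup\dots\cup Q_{r-1})>0\qquad(1\le r\le\ell).
\end{equation}

\medskip\noindent
The {\bf edges between the sides} are defined using signs. In each pair, give the $w$-candidate the sign $+$ and the $b$-candidate the sign $-$. The member of $Q_0$ gets $+$. By default, $x\in X$ beats $y\in Y$ if their signs agree, and loses otherwise. So a pair joined to a candidate by default edges contributes $0$ to that candidate's payoff.

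There are three exceptions to the default. Each applies to both choices of a side $S$, where $S'$ denotes the other side.
\begin{enumerate}
\item[(E1)] If $(i,j)$ is an edge of $G_{S'}$, then all of level $i$ of $S$ beats all of level $j$ of $S'$.
\item[(E2)] For $1\le r\le\ell$, all of $Q_r$ in $S$ beats all of $P_r$ in $S'$.
\item[(E3)] For $0\le r\le\ell$ and $r<t\le3k$, all of $Q_r$ in $S$ loses to all of $P_t$ in $S'$.
\end{enumerate}
No edge is specified twice, because $i<j$ in (E1).

\medskip\noindent
For {\bf correctness}, let $S$ be the side on which $k-1$ and $k$ are active. Let $p$ be its maximal lottery, extended by $0$ to $S'$, and let $m_i$ and $\mu$ refer to $S$. Then $m_k=\mu$ and $m_{k-1}=3\mu$, and $m_j\ge9\mu$ for all active $j\le k-2$. We show that every $c\in S'$ has negative payoff against $p$.

\smallskip\noindent
\emph{Case 1: $c$ lies in a level $j$ that is inactive in $G_{S'}$.}
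Then $j$ has an active in-neighbour $i\le k-2$, and $i$ is also active in $G_S$. By (E1), level $i$ of $S$ contributes $-2m_i$. Each earlier level of $S$ either beats $c$ or is joined to it by default edges. The candidates after level $i$ have total weight $m_i$. Hence $M(c,p)\le-m_i$.

\smallskip\noindent
\emph{Case 2: $c$ lies in a pair $P_r$ of a level $j$ that is active in $G_{S'}$.}
Then $j\le k-2$ and $r\le\ell$, and $j$ is active in both graphs. An exception (E1) joins $c$ only to levels of $S$ that belong to neighbours of $j$ in $G_S$. These levels have weight $0$. So $S\setminus Z$ contributes $0$.

Within $Z$, the pairs $Q_t$ with $t>r$ are joined to $c$ by default edges. The pair $Q_r$ beats $c$, and $c$ beats $Q_0,\dots,Q_{r-1}$. By \eqref{eq:geometric}, $M(c,p)=-p(Q_r)/2<0$.

\smallskip\noindent
\emph{Case 3: $c$ lies in $Q_r$.}
The set $Z$ of $S$ contributes at most $\mu$. The pairs $P_t$ of $S$ with $t<r$ contribute $0$, and those with $t>r$ beat $c$. The latter include levels $k-1$ and $k$, whose total weight is $8\mu$. So $M(c,p)\le-7\mu$ if $r=0$ or $p(P_r)=0$.

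Otherwise $P_r$ lies in an active level $j\le k-2$. Levels $j+1,\dots,k$ have total weight $m_j-\mu$, and therefore
\[
M(c,p)\le\mu+\tfrac23m_j-(m_j-\mu)=2\mu-\tfrac13m_j\le-\mu .
\]

Candidates in $S$ have payoff at most $0$ by the choice of $p$. Thus $p$ is the unique maximal lottery of the whole tournament, and the bipartisan set is contained in $S$.

\medskip\noindent
It remains to bound the {\bf number of voters} when the gate graph is tidy. If the edges of $G_X$ and $G_Y$ are ignored, each side has a three-voter unit profile, obtained by substituting ballot by ballot. Concatenate these profiles, with $X$ first on two ballots and $Y$ first on the third. Then apply Lemma~\ref{lem:reverse} seven times.

Two applications create the remaining edges inside both sides, one for each colour, as in Section~\ref{sec:complexity}. A third creates the default edges. It makes the positive candidates of $Y$ beat the negative ones of $X$, and the negative candidates of $Y$ beat the positive ones of $X$.

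The exceptions form four simple sets:
\begin{itemize}
\item (E1) for $S=X$, and (E1) for $S=Y$. In each, tails and heads lie on different sides, so the stars are disjoint.
\item (E2) for both sides together, and (E3) for both sides together. In each, the two choices of $S$ involve disjoint sets of candidates. For (E3), $h$ is the index of the set $P_t$ or $Q_r$.
\end{itemize}
Each pattern in these sets runs between the two sides. It differs from the default either exactly where the signs agree or exactly where they disagree. Splitting its candidates by sign turns the edges to be reversed into two patterns on disjoint sets. So four more applications suffice, for a total of $3+2\cdot7=17$ voters.

All ballots can be produced in logarithmic space, since the construction never refers to the weights or to which vertices are active. This proves Theorem~\ref{thm:single}.\hfill$\square$

\medskip\noindent
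The same geometric weights give an {\bf exact simulation of weighted graphs}. In the next theorem, $H$ may be the margin matrix of any profile, even one with exponentially many voters.

\begin{theorem}\label{thm:weights}
For every $K\ge1$, there are a tournament $Z_K$ on $17(2K+1)$ candidates, with maximal lottery $\pi$, and $\pm1$-matrices $N(g)$ for all odd $g$ with $|g|\le3^K$, such that the following holds.

Let $H$ be a skew-symmetric matrix whose off-diagonal entries are odd and at most $3^K$ in absolute value. Let $p$ be a distribution with $Hp\le0$. Take one copy of $Z_K$ for each row of $H$, and orient the edges between copies $i<j$ according to $N(H_{ij})$. Then the maximal lottery gives weight $p(i)\pi(a)$ to candidate $a$ of copy $i$.
\end{theorem}

\noindent\emph{Proof.}
Let $W=3^K$. The maximal lottery of $T(([K],\emptyset))$ is $\omega/W$, where
\[
\omega=(\omega_0,\dots,\omega_{2K})=(1,\;1,1,\;3,3,\;\dots,\;3^{K-1},3^{K-1}).
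\]
Obtain $Z_K$ by substituting a regular tournament on $17$ candidates for each candidate. A candidate in block $a$ then has weight $\omega_a/(17W)$.

Fix $g$. Let $J$ be the all-ones matrix and $e_0,\dots,e_{2K}$ the unit vectors. The symmetric matrix
\[
R^0=J+(g-W)\bigl(\mathbf 1e_0^\top+e_0\mathbf 1^\top-We_0e_0^\top\bigr)
\]
has odd entries and satisfies $R^0\omega=g\mathbf 1$. We shrink its entries by lattice rounding in the manner of Babai~\cite{Babai}.

The integer vectors $d_j=e_j-(\omega_j/\omega_{j-1})e_{j-1}$, for $j\in[2K]$, form a basis of $\omega^\perp$. In each coordinate, their absolute values sum to at most $4$. The matrix $R^0-(g/W)J$ annihilates $\omega$ on both sides, so it equals $\sum_{i,j}c_{ij}d_id_j^\top$ for some real numbers $c_{ij}$. Let $c'_{ij}$ be an even integer with $|c_{ij}-c'_{ij}|\le1$, and put
\[
R=R^0-\sum_{i,j}c'_{ij}d_id_j^\top .
\]
Then $R\omega=R^\top\omega=g\mathbf 1$. Every entry of $R$ is odd and has absolute value at most $|g|/W+16\le17$.

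Obtain $N(g)$ by replacing each entry of $R$ with a $17\times17$ circulant $\pm1$-matrix whose rows and columns sum to that entry. Then $N(g)\pi=N(g)^\top\pi=\frac{g}{17W}\mathbf 1$. Against the stated distribution, a candidate of copy $i$ therefore has payoff at most $(Hp)_i/(17W)\le0$.\hfill$\square$

\section{Lower Bounds for Pregel}\label{sec:pregel}

$\ptime$-hardness is conditional evidence against parallel algorithms. For streaming algorithms and light Pregel programs, our constructions give lower bounds that need no complexity assumption. Here the input is an arbitrary tournament, so the number of voters is unrestricted.

\begin{theorem}\label{thm:pregel}
Consider either of the following tasks on tournaments with at most $m$ candidates:
\begin{enumerate}
\item[(a)] winner determination for any fixed weakly stable, Pareto-optimal tournament solution;
\item[(b)] finding some member of the bipartisan set.
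\end{enumerate}
For $1\le q\le m^{1/3}$, every $q$-pass streaming algorithm for the task needs $\widetilde\Omega(m^2/q^3)$ bits of memory. Consequently, every light Pregel program needs $\widetilde\Omega(m^{1/3})$ supersteps.
\end{theorem}

We use the Boolean multilayer {\bf hidden pointer chasing} problem. For each layer $j\in[r]$ and each $u\in[d]$, there are sets $A^j_u,B^j_u\subseteq[d]$ with exactly one common element. In odd layers, players 1 and 2 hold the $A$-sets and the $B$-sets, respectively. In even layers, players 3 and 4 hold them. Put $v_0=1$, and let $v_j$ be the common element of $A^j_{v_{j-1}}$ and $B^j_{v_{j-1}}$. The players must find the parity of $v_r$.

In one \emph{round}, one of the two pairs of players communicates freely and then sends a message to the other pair. Assadi et al.~\cite[Result~2]{AGLMM} prove that every bounded-error randomised protocol with fewer than $r$ rounds communicates $\widetilde\Omega(d^2)$ bits. We need this only for $r\le d$.

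\medskip\noindent
The {\bf reduction} passes through independent sets, as in~\cite{ACK}, and duplicates vertices, as in~\cite{AGLMM}. Build a gate graph with vertices $(j,u,A)$ and $(j,u,B)$ for $0\le j\le r$ and $u\in[d]$, ordered by layer. In layer $0$, keep only $u=1$. Join $(j-1,u,A)$ to both copies of $(j,v)$ if $v\notin A^j_u$. Join $(j-1,u,B)$ to both copies of $(j,v)$ if $v\notin B^j_u$.

By induction, the active vertices of layer $j$ are exactly the two copies of $(j,v_j)$. Add a last vertex whose in-neighbours are the $(r,v,A)$ with $v$ even. It is active if and only if $v_r$ is odd.

For task (a), form the tournament of Section~\ref{sec:complexity}. For task (b), form the two-sided tournament of Section~\ref{sec:single}. Their correctness proofs hold for every gate graph, since tidiness was used only to count voters. In both cases there are $O(dr)$ candidates, and a solution reveals the parity of $v_r$. The direction of each tournament edge depends on at most one potential edge of the gate graph. Hence each edge can be assigned in advance to a player who knows its direction.

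Given a $q$-pass algorithm with $s$ bits of memory, take $r=2q+1$ and $d=\Theta(m/q)$. For large $m$ we have $r\le d$. In each pass, players 1, 2, 3 and 4 in turn feed in their edges and hand over the memory. This uses $2q<r$ rounds and $O(qs)$ bits. Therefore $s=\widetilde\Omega(d^2/q)=\widetilde\Omega(m^2/q^3)$. Setting $s=\widetilde O(m)$ gives the bound on supersteps.\hfill$\square$

\section{Conclusion and Directions for Future Work}\label{sec:concl}

For tournament solutions, stability and Pareto-optimality are each compatible with constant parallel time, but together they force $\ptime$-hardness. For the bipartisan set, asking for a single winner or an approximate sample does not remove the hardness.

Several questions remain. Theorem~\ref{thm:axioms} concerns testing a given candidate, and we do not know whether finding an arbitrary member of the minimal covering set is $\ptime$-hard. We have not determined the smallest numbers of voters for which Theorems~\ref{thm:cover} and~\ref{thm:single} hold, or the optimal exponent in Theorem~\ref{thm:pregel}. Finally, Theorem~\ref{thm:axioms} assumes that the rule uses only pairwise information. It would be interesting to know whether a rule that reads the full ballots can be stable, monotonic, Condorcet-consistent and composition-consistent, and still lie in $\nc$.

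\end{document}
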